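# Positive Externalities and the Turnpike Property in Mean Field Games with Resetting Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long time behavior of the mean field game of Huang and Ma, in which a player either lets her risk level deteriorate or pays to reset it. The running cost is $R_1(x)R_2(z)$, where $R_1$ is a smooth increasing function of the player's state and $R_2$ is a continuous increasing function of the population average. This coupling is in general neither Lasry–Lions monotone nor potential.

Suppose that the stationary threshold is interior and the discount factor is close to one. If the noise has a $\mathrm{Beta}(1,q)$ law, such as the uniform law, we prove that every solution, from every initial distribution, has the exponential turnpike property. The strength of the coupling is unrestricted. For any noise with a positive continuous density, the same holds if $R_2$ has small oscillation, however steep it is. The condition on the discount factor cannot be dropped: there are games with uniform noise that have nonconstant periodic solutions.

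## 1 Introduction

Stationary solutions are widely used in mean field game theory [13, 14] because they are much easier to compute than time dependent ones. Their use is justified when the game has the turnpike property, that is, when solutions over a long horizon stay near the stationary one except at the two ends.

Global turnpike theorems are known under Lasry–Lions monotonicity [1, 2, 9], under a small violation of it [7], under displacement monotonicity [6], and for small interactions [3]. Höfer [10] obtains convergence without monotonicity for discounted potential games on the torus that have a unique stationary solution. Cirant and De Bernardi [5] prove a local theorem under a second order condition. They point out that a global result would need a mechanism, specific to the model, which brings solutions near the stationary state. Without monotonicity, solutions may oscillate [4, 8].

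Huang and Ma [11] introduced a game with a continuum state and a binary action, motivated by network security and vaccination. They proved uniqueness of the stationary solution from positive externalities, with no appeal to Lasry–Lions monotonicity. Existence and comparative statics were added in [12]. The stationary equations are motivated in [11, Section 6.1] by supposing that the finite horizon solutions settle down, and neither paper proves that they do. The difficulty is that the comparison argument behind stationary uniqueness fails in time. A reset improves the population today, but it creates a cohort that is worn out later.

This paper shows that positive externalities do give a global turnpike theorem for patient players. Theorem 1 has no restriction on the strength of the coupling. It requires the noise to be $\mathrm{Beta}(1,q)$, a family containing the uniform law used in the examples of [12]. Theorem 2 treats general noise when the externality has small amplitude and arbitrary slope. Both assume an interior stationary threshold and a discount factor close to one. Theorem 3 shows that the last assumption is needed, so uniqueness of the stationary solution does not imply convergence to it.

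The global mechanism is the following. Let $n_t$ be the fraction of players who reset at date $t$, and $z_t$ the population average. We show that replacing $n_t$ by $n_t+z_{t+1}-z_t$ cannot increase the long run average of *any* increasing cost. The proof moves the cuts that divide a Poisson process into reset cycles. On the other hand, individual optimality and positive externalities imply that this replacement strictly increases the average of $R_1$, unless $z_t$ is constant. Near the stationary solution we use a multiplier of the type introduced in feedback theory by Zames and Falb [16] and Willems and Brockett [15]. Its positivity comes from the argument behind the Eneström–Kakeya theorem.

Section 2 describes the model, and Section 3 states the results. Section 4 studies the population as a function of the reset rates. Section 5 proves that undiscounted solutions on the whole time axis are stationary. Section 6 gives the local analysis and proves Theorems 1 and 2. Periodic solutions are constructed in Section 7, and Section 8 concludes.

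## 2 The Mean Field Limit Model

### 2.1 Dynamics and costs

A player has state $x_t\in[0,1]$. If she does nothing at date $t$, then $x_{t+1}=x_t+(1-x_t)\xi$, with a fresh independent copy of a random variable $\xi\in[0,1]$. If she resets, she pays $\gamma>0$ and $x_{t+1}=0$. She minimizes
$$E\sum_{t=0}^T\rho^t\big[R_1(x_t)R_2(z_t)+\gamma 1_{\{\text{reset at }t\}}\big].$$
Here $T\le\infty$ and $0<\rho\le1$, with $\rho<1$ if $T=\infty$. The mean field is $z_t=\int g\,d\mu_t$, where $\mu_t$ is the state distribution. In [11], $g(x)=x$. The following assumptions hold throughout.

(A1) $\xi$ has a density $f$ which is continuous and positive on $[0,1)$.

(A2) $R_1\ge0$ and $g$ are $C^1$ and strictly increasing on $[0,1]$, with $g(0)=0$ and $g(1)=1$.

(A3) $R_2>0$ is continuous and strictly increasing on $[0,1]$.

Assumption (A3) expresses positive externalities. We call $p_t=R_2(z_t)$ the price.

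**Remark 1.** Lasry–Lions monotonicity would require $\int g\,d(\mu-\nu)$ and $\int R_1\,d(\mu-\nu)$ never to have opposite signs. This fails whenever $1,g,R_1$ are linearly independent. So does the symmetry required of a potential coupling.

Below, "increasing" means nondecreasing. Put
$$Q\varphi(x)=E\varphi(x+(1-x)\xi),\qquad \Lambda\varphi=Q\varphi-\varphi(0),\qquad r=\Lambda R_1,\qquad r_g=\Lambda g,\qquad \alpha=1-E\xi .$$
If $\varphi$ is increasing, then $\Lambda\varphi$ is increasing and $0\le\Lambda\varphi\le\operatorname{osc}\varphi$. Also $\operatorname{Lip}(\Lambda\varphi)\le\alpha\operatorname{Lip}(\varphi)$. The function $r$ is $C^1$, with $r(0)>0$ and $r'>0$ on $[0,1)$. Let $Y_k$ be the state process that starts at $0$ and is never reset.

### 2.2 Solutions of the mean field game

Let $V_t$ be the value function for given prices, and let $\Delta_t=\rho\Lambda V_{t+1}$ be the gain from resetting. Since $V_t=p_tR_1+\rho V_{t+1}(0)+\Delta_t\wedge\gamma$, the dynamic programming equation becomes
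$$\Delta_{t-1}=\rho\big[p_t\,r+\Lambda(\Delta_t\wedge\gamma)\big],\tag{1}$$
with $\Delta_T=0$ if $T<\infty$. By induction, and a passage to the limit if $T=\infty$, the functions $\Delta_t$ with $t<T$ are strictly increasing. They are bounded and Lipschitz, uniformly in $t$, $T$, $\rho$ and over prices in a bounded set.

**Definition 1.** A *solution* consists of sequences $\Delta_t$ and $\mu_t$ with the following properties.

- $\Delta_t$ is the gain for the prices $p_t=R_2(\int g\,d\mu_t)$.
- $\mu_t$ is the law of a player who starts with law $\mu_0$, resets when $\Delta_t(x_t)>\gamma$, and does nothing when $\Delta_t(x_t)<\gamma$.
- Ties are resolved arbitrarily, except that a tie at $x=0$ leads to a reset.

This includes the solutions of [11, Section 4], whose existence is addressed in [11, Theorem 3]. We do not assume that solutions are unique. We write $\theta_t=\sup\{x:\Delta_t(x)\le\gamma\}$ for the threshold, with $\sup\emptyset=0$, and $n_t$ for the probability of a reset at date $t$.

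## 3 The Stationary Equation and the Main Results

### 3.1 Stationary distributions

Let $P_\theta$ be the transition kernel of the policy that resets on $[\theta,1]$. Suppose that the thresholds stay in a compact subset of $(0,1)$, possibly varying in time. Then the probability of being at $0$ four steps later is bounded below. A player above the threshold can reset, take a small step, take a large step and reset. A player below it can twice take a large step and reset.

This is Doeblin's condition, as in [11, Appendix B]. In particular, for $0<\theta<1$, $P_\theta^k(x,\cdot)$ converges geometrically in total variation, uniformly in $x$, to a law $\pi_\theta$. This law has full support.

Let $U=\sum_{k\ge0}\operatorname{Law}(Y_k)$. Averaging over one cycle gives
$$\pi_\theta(\{0\})=\frac1{1+U([0,\theta))}<\frac12,\qquad z(\theta):=\int g\,d\pi_\theta=\frac{\int_{[0,\theta)}r_g\,dU}{1+U([0,\theta))}.$$
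Hence $z(\theta)$ is continuous and increasing, with $z(0+)=r_g(0)/2$ and $z(1-)=1$.

### 3.2 Best response to a constant price

Define $K_\theta\varphi(x)=\Lambda\varphi(x\wedge\theta)$ and
$$b_k=(\Lambda K_\theta^k\varphi)(\theta),\qquad B_\varphi(w,\theta)=\sum_{k\ge0}b_kw^k .$$

**Lemma 1.** *If $\varphi$ is increasing, then $b_0=\Lambda\varphi(\theta)$ and*
$$b_k=\operatorname{osc}K_\theta^k\varphi=E\big[\Lambda\varphi(\theta)-\Lambda\varphi(Y_{k-1})\big]^+,\qquad k\ge1.$$
*Thus $b_k$ decreases in $k$, and $b_0-b_1=\Lambda\varphi(0)$. If $\varphi$ is Lipschitz, $b_k=O(\alpha^k)$ uniformly in $\theta$.*

*Proof.* For $k\ge1$, $K_\theta^k\varphi$ is increasing and is constant on $[\theta,1]$. Induction gives
$$K_\theta^k\varphi(\theta)-K_\theta^k\varphi(x)=Q^{k-1}\big[\Lambda\varphi(\theta)-\Lambda\varphi\big]^+(x).$$
Take $x=0$. The last claim follows from $E(1-Y_k)=\alpha^k$. $\square$

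Therefore $B_{R_1}(\rho,\theta)$ is continuous on $[0,1]^2$ and strictly increasing in $\theta$, with
$$B_{R_1}(1,0)=r(0),\qquad B_{R_1}(1,1)=\Gamma:=\sum_{k\ge0}E[R_1(1)-R_1(Y_k)].$$

**Lemma 2.** *Let $p_t\equiv p$, and suppose $\gamma=\rho pB_{R_1}(\rho,\theta)$ with $0<\theta<1$.*

*i) $\bar\Delta=p\sum_{k\ge0}\rho^{k+1}\Lambda K_\theta^kR_1$ is a time independent solution of (1), with threshold $\theta$.*

*ii) If $\rho=1$, every uniformly Lipschitz solution $(\Delta_t)_{t\in\mathbb Z}$ of (1) equals $\bar\Delta$.*

*Proof.* i) $\bar\Delta$ is strictly increasing and $\bar\Delta(\theta)=\gamma$. So $\bar\Delta\wedge\gamma=\bar\Delta(\cdot\wedge\theta)$, and (1) follows.

ii) Add constants to $pR_1+\Delta_t\wedge\gamma$ to obtain functions $V_t$ with
$$V_t=pR_1+\min\{QV_{t+1},\,V_{t+1}(0)+\gamma\}.$$
Obtain $\bar V_t$ from $\bar\Delta$ in the same way. The functions $W_t=V_t-\bar V_t$ are uniformly Lipschitz and satisfy
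$$\min W_{t+1}\le W_t\le P_\theta W_{t+1}.$$
So $\max W_t$ increases and $\min W_t$ decreases in $t$. As $\operatorname{osc}W_t$ is bounded, $\max W_t$ has a finite limit as $t\to\infty$. By $W_t\le P_\theta^kW_{t+k}$ and ergodicity, $\int W_t\,d\pi_\theta$ has the same limit. Since $\pi_\theta$ has full support, $\operatorname{osc}W_t\to0$. This sequence is increasing, so it vanishes identically, and $\Delta_{t-1}-\bar\Delta=\Lambda W_t=0$. $\square$

### 3.3 Main results

A root $\bar\theta\in(0,1)$ of
$$\gamma=\rho\,R_2(z(\theta))\,B_{R_1}(\rho,\theta)\tag{2}$$
gives a stationary solution $(\bar\Delta,\bar\theta,\bar\pi)$, with mean field $\bar z$ and price $\bar p$. The right side of (2) is strictly increasing, so there is at most one root. For $g(x)=x$ and $\rho<1$, this is the unique stationary solution of [11, Theorem 7]. We measure the distance from it by
$$\mathcal E_t=\|\Delta_t-\bar\Delta\|_\infty+|\theta_t-\bar\theta|+\|\mu_t-\bar\pi\|_{\rm TV}.$$

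We need two further assumptions.

(A4) $f(s)=q(1-s)^{q-1}$ for some $q>0$.

(A5) $R_2(z(0+))\,r(0)<\gamma<R_2(1)\,\Gamma$.

Assumption (A5) says exactly that (2) has a root $\theta^*\in(0,1)$ at $\rho=1$. The root then persists for $\rho$ near $1$ and tends to $\theta^*$ as $\rho\to1$. The interval in (A5) is nonempty for every $R_1$ and $R_2$.

**Theorem 1.** *Assume (A1)–(A5). There exist $\rho_0,\lambda\in(0,1)$ and $C$ such that, for all $\rho\in[\rho_0,1]$, all $T$ and all $\mu_0$, every solution satisfies*
$$\mathcal E_t\le C(\lambda^t+\lambda^{T-t}),\qquad 0\le t\le T.\tag{3}$$
*For $T=\infty$ the second term is absent.*

**Theorem 2.** *Assume (A1)–(A2), and let $p^*$ satisfy $p^*r(0)<\gamma<p^*\Gamma$. There exist $\delta>0$, $\rho_0,\lambda\in(0,1)$ and $C$ with the following property. If $R_2$ satisfies (A3), $\|R_2-p^*\|_\infty\le\delta$ and $\rho\in[\rho_0,1]$, then (2) has a root and every solution satisfies (3).*

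**Theorem 3.** *Let $\xi$ be uniform and $g(x)=x$. For every $\rho<1$ sufficiently close to $1$, there exist $R_1(x)=x^N$, $\gamma$ and $R_2$ satisfying (A1)–(A5) for which the infinite horizon game has a solution with nonconstant periodic $z_t$. The oscillation of $R_2$ can be taken arbitrarily small, with $N$ and $\gamma$ fixed.*

By Theorem 3, $\rho_0$ must depend on the data in both Theorem 1 and Theorem 2.

## 4 Reset Rates

### 4.1 The population for given reset rates

For a law $\mu$ with quantile function $\mu^{-1}$ and a number $n\in[0,1]$, let $\mathcal T_n\mu$ be the next law when the top fraction $n$ resets:
$$\int\varphi\,d(\mathcal T_n\mu)=\varphi(0)+\int_0^{1-n}\Lambda\varphi(\mu^{-1}(s))\,ds.$$
In the Wasserstein distance this gives $\mathcal W_1(\mathcal T_n\mu,\mathcal T_m\nu)\le\alpha\mathcal W_1(\mu,\nu)+|n-m|$. Hence each sequence $n\in[0,1]^{\mathbb Z}$ determines a unique flow with $\mu_{t+1}=\mathcal T_{n_t}\mu_t$. Write $J_t(n)=\int R_1d\mu_t$ and $z_t(n)=\int g\,d\mu_t$. Then
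$$|J_t(n)-J_t(m)|+|z_t(n)-z_t(m)|\le C\sum_{s<t}\alpha^{t-s}|n_s-m_s|.\tag{4}$$

Fix $n$, and choose $\theta_t$ with $\mu_t((\theta_t,1])\le n_t\le\mu_t([\theta_t,1])$. For $s<t$ define
$$\varphi_{s,t}=K_{\theta_{s+1}}\cdots K_{\theta_{t-1}}R_1,\qquad a_{s,t}=\Lambda\varphi_{s,t}(\theta_s),\qquad \nu_{s,t}=a_{s,t}-a_{s-1,t},$$
where $\varphi_{t-1,t}=R_1$. The function $\varphi_{s,t}$ is increasing, with Lipschitz constant $O(\alpha^{t-s})$. So $0\le a_{s,t}\le C\alpha^{t-s}$.

**Lemma 3.** *i) $\nu_{s,t}\ge0$ and $\nu_{t-1,t}\ge r(0)$.*

*ii) Let a player use any nonanticipative policy from date $0$, possibly randomized, with reset probabilities $m_s$. Then*
$$ER_1(x_t)\ge J_t(n)-\sum_{0\le s<t}a_{s,t}(m_s-n_s)-C\alpha^t .$$

*iii) For all $m\in[0,1]^{\mathbb Z}$, $J_t(m)\ge J_t(n)-\sum_{s<t}a_{s,t}(m_s-n_s)$. In particular, $J_t$ is convex.*

*Proof.* i) We have $a_{s-1,t}\le\operatorname{osc}K_{\theta_s}\varphi_{s,t}=a_{s,t}-\Lambda\varphi_{s,t}(0)$.

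ii) For increasing $\varphi$,
$$E\varphi(x_{s+1})=\varphi(0)+E[\Lambda\varphi(x_s);\text{no reset}]\ \ge\ \varphi(0)+EK_{\theta_s}\varphi(x_s)-\Lambda\varphi(\theta_s)m_s.$$
Equality holds for the flow of $n$. Subtract that equality, and iterate with $\varphi=\varphi_{s,t}$ for $s=t-1,\dots,0$.

iii) Apply the same argument to the flow of $m$, and let the initial date tend to $-\infty$. $\square$

### 4.2 A comparison theorem

Define
$$\hat n_t=n_t+z_{t+1}(n)-z_t(n).$$
This equals $E[1-g(x_t);\text{reset}]+E[Qg(x_t)-g(x_t);\text{no reset}]$, so it lies in $[0,1]$. Call $n$ *proper* if $n_{t-1}+n_t\le1$ for all $t$. Since $\mu_t(\{0\})=n_{t-1}$, this means that nobody resets from $0$. For periodic $n$, let $\bar J(n)$ be the average of $J_t(n)$ over a period.

**Theorem 4.** *Under (A4), $\bar J(\hat n)\le\bar J(n)$ for every proper periodic $n$.*

*Proof.* See Appendix A. $\square$

This is the only place where (A4) enters.

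**Lemma 4.** *Assume (A4), let $n$ be proper, and put*
$$S(t_1,t_2)=\sum_{t_1<t\le t_2}[J_t(\hat n)-J_t(n)].$$
*Then $S$ is bounded above. If $n_t\to n^*<1/2$ as $|t|\to\infty$, then $\limsup S(t_1,t_2)\le0$ as $t_1\to-\infty$ and $t_2\to\infty$.*

*Proof.* We may take $t_2-t_1\ge2$. Let $m$ have period $t_2-t_1$ and agree with $n$ on $[t_1,t_2)$, except that $m_{t_2-1}=n_{t_2-1}\wedge(1-n_{t_1})$. Then $m$ is proper. Theorem 4 and two applications of (4) give
$$S(t_1,t_2)\le C|n_{t_2-1}-m_{t_2-1}|+C\sum_{j\ge1}j\alpha^j\,|n_{t_1-j}-m_{t_2-j}|.$$
The right side is bounded. In the second case it tends to $0$ by dominated convergence. $\square$

## 5 Solutions on the Whole Time Axis

Assume (A1)–(A5) in this section.

**Lemma 5.** *Every solution satisfies $\Delta_t(0)<\gamma$, and therefore $n_{t-1}+n_t\le1$.*

*Proof.* By (A5), $d:=\rho R_2(0)r(0)<\gamma$. Suppose $\Delta_t(0)\ge\gamma$. Then everyone resets, $z_{t+1}=0$, and
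$$\Delta_t(0)=d+\rho\Lambda(\Delta_{t+1}\wedge\gamma)(0).$$
The last term vanishes if $t+1=T$ or $\Delta_{t+1}(0)\ge\gamma$. Otherwise $Q(\Delta_{t+1}\wedge\gamma)(0)<\gamma$, and $\Delta_{t+1}(0)\ge d$ by (1), so the last term is less than $\gamma-d$. In all cases $\Delta_t(0)<\gamma$, a contradiction. $\square$

**Definition 2.** A *complete solution* is a family $(\Delta_t,\mu_t,n_t)_{t\in\mathbb Z}$ such that:

- the $\Delta_t$ are increasing and uniformly Lipschitz, and satisfy (1) with $\rho=1$ and $p_t=R_2(z_t)$;
- $n$ is proper and $\mu_t$ is its flow;
- $\Delta_t(0)\le\gamma$ and $\mu_t(\Delta_t>\gamma)\le n_t\le\mu_t(\Delta_t\ge\gamma)$.

By (1), each $\Delta_t$ is then strictly increasing.

Consider solutions with $\rho_j\to1$, and dates $t_j$ with $t_j\to\infty$ and $T_j-t_j\to\infty$. Shift $t_j$ to $0$. Along a subsequence, at every date, $\Delta_t$ converges uniformly, $\mu_t$ converges weakly and $n_t$ converges. The limit is a complete solution, by Lemma 5, the continuity of $\mathcal T$ and the portmanteau theorem. Likewise, any sequence of shifts of a complete solution has a subsequence converging to a complete solution.

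For a complete solution, $\Delta_t\wedge\gamma=\Delta_t(\cdot\wedge\theta_t)$, and the thresholds $\theta_t$ are an admissible choice in Section 4.1. Iterating (1) gives
$$\Delta_s=\sum_{t>s}p_t\Lambda\varphi_{s,t},\qquad \Delta_s(\theta_s)=\sum_{t>s}p_ta_{s,t}.\tag{5}$$

**Lemma 6.** *A complete solution with constant $z_t$ is the stationary solution with threshold $\theta^*$.*

*Proof.* Let $z_t\equiv z$ and $p=R_2(z)$.

Suppose $pr(0)\ge\gamma$. Then every player with $x>0$ resets, and properness gives $n_t=1-n_{t-1}$. Also $z=r_g(0)(1-n_t)$. Hence $n_t=1/2$ and $z=z(0+)$, contrary to (A5).

Suppose $p\Gamma\le\gamma$. By induction, $Q^{t-s-1}R_1-\varphi_{s,t}$ is increasing. So (5) gives
$$\Delta_s(x)\le p\sum_{k\ge0}\Lambda Q^kR_1(x)<p\Gamma\le\gamma,\qquad x<1.$$
Only players at $1$ reset, and $\mu_{t+1}(\{1\})=\mu_t(\{1\})-n_t$. Hence $n_t\to0$. Comparing with the zero sequence in (4) gives $z=1$, again contrary to (A5).

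Thus $\gamma=pB_{R_1}(1,\theta)$ for some $\theta\in(0,1)$, and $\theta_t\equiv\theta$ by Lemma 2. As $\mu_t$ has no atom in $(0,1)$, we have $\mu_{t+1}=\mu_tP_\theta$ for all $t\in\mathbb Z$. Ergodicity gives $\mu_t=\pi_\theta$, so $\theta$ solves (2). $\square$

**Theorem 5.** *The stationary solution is the only complete solution.*

*Proof.* Let $h(z)=\int_0^zdy/R_2(y)$ and $h_t=h(z_t)$. By (A3), $h$ is strictly concave, so
$$p_t(h_t-h_s)\ge z_t-z_s,\tag{6}$$
with equality only if $z_s=z_t$. Let $d_t\ge0$ be the difference of the two sides for $s=t-1$.

For a bounded sequence $y$, summation by parts gives
$$\sum_{s<t}a_{s,t}(y_{s+1}-y_s)=\sum_{s<t}\nu_{s,t}(y_t-y_s).$$
Apply this to $(h_s)$ and to $(z_s)$. By (6) and Lemma 3,
$$\begin{aligned}\sum_{s<t}p_ta_{s,t}(h_{s+1}-h_s)&\ge r(0)d_t+\sum_{s<t}a_{s,t}(z_{s+1}-z_s)\\&\ge r(0)d_t+J_t(n)-J_t(\hat n).\end{aligned}\tag{7}$$

Next, either $\Delta_s(\theta_s)=\gamma$, or $\Delta_s<\gamma$ everywhere. In the second case $n_s=0$, and so $h_{s+1}\ge h_s$. In both cases (5) gives
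$$\sum_{t>s}p_ta_{s,t}(h_{s+1}-h_s)\le\gamma(h_{s+1}-h_s).\tag{8}$$

Sum (7) over $t_1<t\le t_2$, and sum (8) over $t_1\le s<t_2$. The first double sum equals the second plus $I_{t_1}-I_{t_2}$, where
$$I_u=\sum_{s<u<t}p_ta_{s,t}(h_{s+1}-h_s)$$
is bounded. Therefore
$$r(0)\sum_{t_1<t\le t_2}d_t\le\gamma(h_{t_2}-h_{t_1})+I_{t_1}-I_{t_2}+S(t_1,t_2).\tag{9}$$

By Lemma 4, $\sum_td_t<\infty$. Hence $z_t-z_{t-1}\to0$ as $|t|\to\infty$. Every limit of shifts toward $\pm\infty$ thus has constant mean field, and is stationary by Lemma 6. Consequently $z_t\to z(\theta^*)$ and $n_t\to\pi_{\theta^*}(\{0\})<1/2$ as $|t|\to\infty$.

Now let $t_1\to-\infty$ and $t_2\to\infty$ in (9). The first three terms on the right tend to $0$, and $\limsup S\le0$ by Lemma 4. So $d_t\equiv0$, the mean field is constant, and Lemma 6 applies. $\square$

## 6 The Turnpike Property

Sections 6.1 and 6.2 use only (A1)–(A3). Fix any $\theta^*\in(0,1)$ and a compact interval $\mathcal I\subset(0,\infty)$ of prices.

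### 6.1 The linear response

Write $P=P_{\theta^*}$ and $B_\varphi(w)=B_\varphi(w,\theta^*)$. Define
$$A_\varphi(w)=\sum_{k\ge0}w^k(\Lambda P^k\varphi)(\theta^*),\qquad H_\rho(w)=A_g(w)A_{R_1}(\rho/w).$$
The coefficients decay geometrically, by ergodicity. Let $\tau_\theta=1+\min\{k:Y_k\ge\theta\}$ be the cycle length under threshold $\theta$, and put
$$D_\theta(w)=1+\sum_{k\ge0}w^{k+1}\Pr(Y_k<\theta)=\frac{1-Ew^{\tau_\theta}}{1-w}.$$

**Lemma 7.** *For $\varphi\in\{g,R_1\}$ and $|w|\le1$, we have $D_{\theta^*}(w)\neq0$ and*
$$A_\varphi(w)=\frac{B_\varphi(w)}{D_{\theta^*}(w)},\qquad B_\varphi(w)=\Lambda\varphi(0)+\int_0^{\theta^*}D_v(w)\,d\Lambda\varphi(v).$$
*Moreover, $\operatorname{Re}[(1-w)B_\varphi(w)]>0$ if $w\ne1$.*

*Proof.* Let $e=1_{[\theta^*,1]}$ and $K=K_{\theta^*}$. Then $P\varphi=K\varphi-\Lambda\varphi(\theta^*)e+\varphi(0)$, and so
$$A_\varphi=\Lambda\varphi(\theta^*)(1-wA_e)+wA_{K\varphi}.$$
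Since $\operatorname{osc}K^k\varphi\to0$, iteration gives $A_\varphi=(1-wA_e)B_\varphi$. The same holds for $\varphi=e$, which yields $(1-wA_e)(1+wB_e)=1$. Lemma 1 gives $1+wB_e=D_{\theta^*}$, and it also gives the integral formula.

Finally, $(1-w)B_\varphi=\sum_{k\ge1}(b_{k-1}-b_k)(1-w^k)$. The coefficients are nonnegative and the first is positive. $\square$

A series $\sum_jc_jw^j$ acts on sequences by $y\mapsto(\sum_jc_jy_{t-j})_t$. For $\kappa>0$ and a date $t_0$, put
$$\langle y,y'\rangle=\sum_te^{-2\kappa|t-t_0|}y_ty'_t,\qquad\|y\|^2=\langle y,y\rangle.$$
The norm of the action is at most $\sum_j|c_j|e^{\kappa|j|}$.

In the next lemma the prices need not come from an equilibrium. Let $\rho\in[1/2,1]$, and let $\bar\theta$ be the best response of Lemma 2 to a constant price $\bar p\in\mathcal I$. Let $\Delta_t,\theta_t,\mu_t,z_t$ arise from optimal play against prices $p_t\in\mathcal I$. On a possibly infinite interval $[t_1,t_2]$, put $\tilde p_t=p_t-\bar p$ and $\tilde z_t=z_t-z(\bar\theta)$. Set $\tilde p_t$, $\tilde z_t$ and $\mathcal E_t$ equal to $0$ outside this interval.

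**Lemma 8.** *There exist $\kappa_0,\varepsilon_0,C>0$ and a function $\eta(\varepsilon)\to0$ as $\varepsilon\to0$, with the following property. Suppose that $\bar\theta$ and all $\theta_t$, $t_1\le t\le t_2$, are within $\varepsilon\le\varepsilon_0$ of $\theta^*$. Then there is $c\in[1/C,C]$, depending only on $\bar p$ and $\bar\theta$, such that for $0<\kappa\le\kappa_0$ and $t_0\in[t_1,t_2]$,*
$$\|\mathcal E\|\le C(\|\tilde p\|+\beta),\qquad\|\tilde z+cH_\rho\tilde p\|\le\eta(\varepsilon)\|\tilde p\|+C\beta,$$
*where $\beta=e^{-\kappa(t_0-t_1)}+e^{-\kappa(t_2-t_0)}$.*

*Proof.* See Appendix B. $\square$

### 6.2 Local stability

**Theorem 6.** *There exist $\varepsilon,C>0$ and $\lambda\in(0,1)$, the same for all $R_2$ satisfying (A3) with values in $\mathcal I$, with the following property. Let $\rho\in[1-\varepsilon,1]$, and let (2) have a root with $|\bar\theta-\theta^*|\le\varepsilon$. If a solution satisfies $|\theta_t-\theta^*|\le\varepsilon$ on $[t_1,t_2]$, then*
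$$\mathcal E_t\le C(\lambda^{t-t_1}+\lambda^{t_2-t}),\qquad t_1\le t\le t_2.$$

*Proof.* For $\sigma>0$ define the multiplier $M(w)=\sigma+(1-w)B_{R_1}(w)$. On $|w|=1$, Lemma 7 gives
$$MH_1=\sigma H_1+\frac{|B_{R_1}|^2}{|D_{\theta^*}|^2}\,(1-w)B_g .$$
The last term has positive real part for $w\ne1$, and $H_1(1)>0$. So we can fix a small $\sigma$ for which $\operatorname{Re}MH_1\ge2c_0>0$ on the unit circle.

Conjugating a series $\sum c_jw^j$ by the weight $e^{-\kappa|t-t_0|}$ changes its action on $\ell^2$ by at most $\sum|c_j|(e^{\kappa|j|}-1)$ in norm. By Parseval's identity, for small $\kappa$ and $\rho$ near $1$,
$$\langle y,MH_\rho y\rangle\ge c_0\|y\|^2\quad\text{for all }y\text{ with }\|y\|<\infty.\tag{10}$$

Next let $\Phi(y)=\int_0^y[R_2(\bar z+y')-\bar p]\,dy'$. This function is convex, with minimum $\Phi(0)=0$ and $\Phi'(\tilde z_t)=\tilde p_t$. Hence
$$\tilde p_t\tilde z_{t-k}\le[\tilde p_t\tilde z_t-\Phi(\tilde z_t)]+\Phi(\tilde z_{t-k}),$$
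and both terms on the right are nonnegative. Summing gives $\langle\tilde p,w^k\tilde z\rangle\le e^{2\kappa k}\langle\tilde p,\tilde z\rangle$. With $b_k$ the coefficients of $B_{R_1}$, we obtain
$$\langle\tilde p,M\tilde z\rangle\ge\Big[\sigma-\sum_{k\ge1}(b_{k-1}-b_k)(e^{2\kappa k}-1)\Big]\langle\tilde p,\tilde z\rangle\ge0\tag{11}$$
for small $\kappa$.

Fix $\kappa\le\kappa_0$ for which (10) and (11) hold. By Lemma 8,
$$0\le\langle\tilde p,M\tilde z\rangle\le-cc_0\|\tilde p\|^2+C\|\tilde p\|\big(\eta(\varepsilon)\|\tilde p\|+\beta\big).$$
For small $\varepsilon$ this gives $\|\tilde p\|\le C\beta$. Then $\mathcal E_{t_0}\le\|\mathcal E\|\le C\beta$. Take $\lambda=e^{-\kappa}$. $\square$

### 6.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $\theta^*$ be the root of (2) at $\rho=1$, let $\mathcal I=[R_2(0),R_2(1)]$, and take $\varepsilon$ from Theorem 6. We claim that there exist $\rho_0<1$ and $L$ such that every solution with $\rho\ge\rho_0$ satisfies
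$$|\theta_t-\theta^*|\le\varepsilon,\qquad L\le t\le T-L.\tag{12}$$

Otherwise there are solutions with $\rho_j\to1$, $t_j\to\infty$, $T_j-t_j\to\infty$ and $|\theta_{t_j}-\theta^*|>\varepsilon$. A subsequence of their shifts converges to a complete solution, which is stationary by Theorem 5. Thus $\Delta_{t_j}$ converges uniformly to a strictly increasing function equal to $\gamma$ at $\theta^*$. So $\theta_{t_j}\to\theta^*$, a contradiction.

Increase $\rho_0$ so that $\rho_0\ge1-\varepsilon$ and $|\bar\theta-\theta^*|\le\varepsilon$ for $\rho\ge\rho_0$. Theorem 6 gives (3) on $[L,T-L]$. Since $\mathcal E_t$ is bounded, a larger $C$ covers the other dates. $\square$

*Proof of Theorem 2.* Define $\theta^*$ by $\gamma=p^*B_{R_1}(1,\theta^*)$, and let $\mathcal I=[p^*/2,2p^*]$. For small $\delta$ and $1-\rho$, equation (2) has a root, which tends to $\theta^*$ as both tend to $0$.

Suppose that (12) fails for every choice of $\delta$, $\rho_0$ and $L$. As above, we obtain shifted gains converging to a uniformly Lipschitz solution of (1) on $\mathbb Z$, with $\rho=1$ and constant price $p^*$. By Lemma 2 its threshold is $\theta^*$, a contradiction. Theorem 6 now applies as before. $\square$

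## 7 Periodic Solutions

*Proof of Theorem 3.* We first find data for which $H_\rho$ is negative at a root of unity. Put
$$L=\lfloor1/(1-\rho)\rfloor,\qquad w=e^{2\pi i/L},\qquad N=\lceil e^{3L/4}\rceil,\qquad\theta^*=1-e^{-sL},$$
with $s$ in a compact subset of $(3/4,1)$. The limits below are taken as $\rho\to1$ and are uniform in $s$.

In the coordinate $y=-\log(1-x)$ the increments are standard exponential. Hence $\tau_\theta-2$ is Poisson with mean $y=-\log(1-\theta)$, and its generating function gives $Eu^{\tau_\theta}=u^2e^{(u-1)y}$.

We have $r_g=1-e^{-y}/2$ and $|D_\theta|\le D_\theta(1)=2+y$. By Lemma 7 and dominated convergence, $B_g(w)\to2$. Hence
$$LA_g(w)\to\frac{-4\pi i}{1-e^{2\pi is}}=\frac{2\pi e^{-i\pi s}}{\sin\pi s}.$$

As a function of $y\ge0$, $r$ is the distribution function of $Z-Z'$. Here $Z$ is the maximum of $N$ independent standard exponentials and $Z'$ is one more, so $(Z-Z')/L\to3/4$ in probability. Also $L(1-\rho/w)\to\zeta:=1+2\pi i$. Lemma 7 gives
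$$A_{R_1}(\rho/w)\to\frac{1-e^{-3\zeta/4}}{1-e^{-s\zeta}}.$$

So $LH_\rho(w)$ has a nonzero limit, with argument
$$\chi(s)=-\pi s+\operatorname{Arg}(1-e^{-3\zeta/4})-\operatorname{Arg}(1-e^{-s\zeta}).$$
This function is continuous on $[3/4,1]$, with
$$\chi(3/4)=-3\pi/4>-\pi,\qquad\chi(1)=-\pi-\arctan e^{-3/4}<-\pi.$$
By uniform convergence and the intermediate value theorem, for each $\rho$ near $1$ there is an $s$ for which $H_\rho(w)$ is a negative real number. Fix this $\rho$ and this $s$.

Set $\bar p=1$, $\bar\theta=\theta^*$ and $\gamma=\rho B_{R_1}(\rho,\theta^*)$. Choose $\phi$ so that the $L$ numbers $u_t=\cos(2\pi t/L+\phi)$, $0\le t<L$, are distinct and nonzero. Consider the periodic prices $p_t=1+\epsilon u_t$.

Since $\rho<1$, the best response is periodic, and its thresholds tend to $\theta^*$ as $\epsilon\to0$. By Doeblin's condition it has a periodic flow $\mu_t$. Apply Lemma 8 on all of $\mathbb Z$, where $\beta=0$. As $H_\rho(\bar w)=H_\rho(w)<0$,
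$$z_t=z(\theta^*)+c\,|H_\rho(w)|\,\epsilon u_t+o(\epsilon).$$

For small $\epsilon$, the $L$ points $(z_t,p_t)$ and the point $(z(\theta^*),1)$ are therefore strictly ordered in the same way by both coordinates. Take a continuous strictly increasing $R_2$ through them, with values in $[1-2\epsilon,1+2\epsilon]$. Then $p_t=R_2(z_t)$, and the periodic flow is a solution.

It remains to check (A5). We have $\gamma<\Gamma\le R_2(1)\Gamma$. For $\rho$ near $1$, $\gamma\ge\rho r(\theta^*)>1/2$, whereas $R_2(z(0+))r(0)\le r(0)=1/(N+1)$. $\square$

## 8 Conclusion

For $\mathrm{Beta}(1,q)$ noise and an interior stationary threshold, positive externalities force all solutions of the resetting game onto the stationary one when the players are sufficiently patient. With less patient players the same assumptions allow perpetual waves of resets.

Two questions are not settled here. The first is whether Theorem 1 holds for every noise satisfying (A1), for which it would suffice to extend Theorem 4. The second is to estimate $\rho_0$, which our compactness argument does not make explicit.

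## Appendix A: Proof of Theorem 4

**Step 1: Reduction.** By (4) we may replace $n$ by $(1-\epsilon)n+\epsilon/4$ and let $\epsilon\to0$. So assume $n_t>0$ and $n_{t-1}+n_t<1$.

The flow is periodic and $\mu_{t+1}(\{1\})=(\mu_t(\{1\})-n_t)^+$, so its only atom is at $0$. Hence $\mu_{t+1}=\mu_tP_{\theta_t}$ for periodic thresholds $\theta_t\in(0,1)$. For $0<u<1$ put
$$F_t(u)=\mu_t(\{x:u<x<\theta_t\}),\qquad n^u_t=n_t+F_t(u)-F_{t-1}(u).$$
Since $z_{t+1}=r_g(0)(1-n_t)+\int_0^1F_t\,dr_g$ and $r_g(1)=1$,
$$\hat n_t=r_g(0)\,n_{t-1}+\int_0^1n^u_t\,dr_g(u).$$
This is a convex combination. The function $\bar J$ is continuous, convex and invariant under time shifts. It therefore suffices to prove, for fixed $u$, that $n^u_t\in[0,1]$ and
$$\bar J(n^u)\le\bar J(n).\tag{A.1}$$
We do so by constructing a policy whose reset rates approach $n^u$ and whose average cost is at most $\bar J(n)$.

**Step 2: Policies from cuts.** Call $y=-q\log(1-x)$ the height. By (A4), a player who does nothing gains a standard exponential height. Let $\vartheta_t$ and $v$ be the heights of $\theta_t$ and $u$, and let $R(y)=R_1(x)$.

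Let $\Pi$ be a right continuous Poisson counting process of rate one. Let $e_0,e_1,\dots$ be standard exponentials, independent of each other and of $\Pi$. Given stopping times $0=c_0<c_1<\cdots\to\infty$ of $\Pi$, called cuts, define a player's $i$th cycle as follows.

- At date $2i+\Pi(c_i)$ she has height $0$ and does nothing.
- For each point $s\in(c_i,c_{i+1}]$ of $\Pi$, at date $2i+\Pi(s)$ she has height $s-c_i$ and does nothing.
- At date $2i+1+\Pi(c_{i+1})$ she has height $c_{i+1}-c_i+e_i$ and resets.

We check that this is a nonanticipative policy. Let $\mathcal G_t$ be generated by $\Pi$ up to the point or cut $s$ associated with date $t$, and by the $e_j$ already used. The action at date $t$ is $\mathcal G_t$-measurable.

Suppose that the player does nothing at date $t$ in cycle $i$, and let $s'$ be the first point after $s$. Her next increment is $s'-s$ if $s'\le c_{i+1}$, and is $c_{i+1}-s+e_i$ otherwise. On $\{s'>c_{i+1}\}$, the strong Markov property makes $s'-c_{i+1}$ a standard exponential independent of $\Pi$ up to $c_{i+1}$. Replacing it by $e_i$ does not change the conditional law. So the increment is standard exponential and independent of $\mathcal G_t$, as required.

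Put $l_i=c_{i+1}-c_i$. By the compensation formula, the expected sum of $R$ over cycle $i$ is $E\Psi(l_i)$, where
$$\Psi(l)=R(0)+\int_0^lR(y)\,dy+\int_0^\infty R(l+y)e^{-y}dy.$$
We have $\Psi'(l)=\int_0^\infty R(l+y)e^{-y}dy$. Hence $\Psi$ is increasing and convex.

**Step 3: Two players.** The first player uses the cuts
$$c_{i+1}=\inf\{s>c_i:\ s-c_i\ge\vartheta_{2i+1+\Pi(s)}\}.$$
Then $\min\vartheta\le l_i\le\max\vartheta$. At a point $s\in(c_i,c_{i+1}]$, letting $s'\uparrow s$ in the definition gives $s-c_i\le\vartheta_{2i+\Pi(s)}$, and equality has probability zero. At a reset her height is at least the current threshold. So she follows the thresholds $\theta_t$ almost surely.

By Doeblin's condition, her law approaches $\mu_t$ in total variation. Her average cost is thus $\bar J(n)$, and her frequency of resets converges in probability to the average $\bar n$ of $n$.

The second player uses the same $\Pi$ and the cuts
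$$c'_0=0,\qquad c'_{i+1}=(c_i+v)\wedge c_{i+1}.$$
She makes her $i$th reset no later than the first player does. The dates at which only she has made it are $2i+\Pi(s)$, for the points $s\in(c'_{i+1},c_{i+1}]$. These are exactly the dates in cycle $i$ at which the first player has height above $v$ and does nothing.

So the number of resets of the second player up to date $t$, minus that of the first, is the indicator of this last event. Its expectation is $F_t(u)+o(1)$. Taking differences in $t$, the second player resets at date $t$ with probability $n^u_t+o(1)$. In particular $n^u_t\in[0,1]$. By Lemma 3 ii), the lower limit of her average cost is at least $\bar J(n^u)$.

**Step 4: Comparison of costs.** The second player's lengths are
$$l'_0=l_0\wedge v,\qquad l'_i=(l_{i-1}-v)^++l_i\wedge v\quad(i\ge1).$$
For $i\ge1$,
$$\Psi(l'_i)-\Psi(l_i\wedge v)\le\Psi(l_{i-1})-\Psi(l_{i-1}\wedge v).$$
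Indeed, both sides vanish if $l_{i-1}\le v$. Otherwise they are increments of the convex function $\Psi$ over intervals of equal length, starting at $l_i\wedge v$ and at $v$ respectively. Summing, and using $\Psi(l_{I-1}\wedge v)\le\Psi(l_{I-1})$, gives
$$\sum_{i<I}\Psi(l'_i)\le\sum_{i<I}\Psi(l_i).\tag{A.2}$$

The first $I$ cycles of the two players occupy $2I+\Pi(c_I)$ and $2I+\Pi(c'_I)$ dates. The first number, divided by $I$, tends to $1/\bar n$ in probability. It also converges in $L^1$, because $c_I\le I\max\vartheta$. The second number differs from the first by at most $\max\vartheta$ in $L^1$.

Since $R$ is bounded, each player's expected cost over $I$ cycles equals her expected cost over $\lfloor I/\bar n\rfloor$ dates, up to $o(I)$. Taking expectations in (A.2) and letting $I\to\infty$ proves (A.1). $\square$

## Appendix B: Proof of Lemma 8

The kernel $Q$ has density $(1-x)^{-1}f\big(\frac{y-x}{1-x}\big)$ for $x<y<1$. This density is bounded and uniformly continuous on $\{0\le x\le y\le\Theta\}$ for each $\Theta<1$. By Scheffé's lemma, $x\mapsto Q(x,\cdot)$ is continuous in total variation on $[0,1)$.

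A tilde denotes the deviation from the stationary value, extended by zero outside $[t_1,t_2]$. Put $X_t=\sum_{|s-t|\le1}(|\tilde p_s|+\mathcal E_s)$. We write $o(1)$ for quantities tending to $0$ with $\varepsilon$, uniformly in everything else. Errors are measured in the supremum norm for functions and in total variation for measures. First let $t_1+2\le t\le t_2-2$.

**The gain.** The difference $\Delta_{t+1}\wedge\gamma-\bar\Delta\wedge\gamma$ equals $\tilde\Delta_{t+1}$ below $\theta^*-\varepsilon$ and vanishes above $\theta^*+\varepsilon$. In between it is bounded by $\|\tilde\Delta_{t+1}\|_\infty$. That interval has $Q(x,\cdot)$-measure $O(\varepsilon)$, uniformly in $x$. With $\mathcal L\psi=\Lambda(\psi1_{[0,\theta^*)})$, equation (1) gives
$$\tilde\Delta_t=\rho\,\tilde p_{t+1}r+\rho\,\mathcal L\tilde\Delta_{t+1}+o(1)X_t.\tag{B.1}$$

**The threshold.** From $\Delta_t(\theta_t)=\gamma=\bar\Delta(\bar\theta)$ we get
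$$\bar\Delta(\theta_t)-\bar\Delta(\bar\theta)=-\tilde\Delta_t(\theta_t).$$
Up to a constant, $\bar\Delta=\rho\bar pr-\rho Q(\gamma-\bar\Delta)^+$. The last term vanishes for $x\ge\bar\theta$ and is $O((\bar\theta-x)^2)$ for $x<\bar\theta$. So the left side equals $(\rho\bar pr'(\theta^*)+o(1))\tilde\theta_t$.

By (1) and the continuity of $Q(x,\cdot)$, we have $\tilde\Delta_t(\theta_t)=\tilde\Delta_t(\theta^*)+o(1)X_t$. Thus
$$\rho\bar p\,r'(\theta^*)\,\tilde\theta_t=-\tilde\Delta_t(\theta^*)+o(1)X_t.\tag{B.2}$$

**The distribution.** The laws $\mu_{t-1}$ and $\mu_t$ have no atoms in $(0,1)$, so ties play no role. With oriented integrals,
$$\tilde\mu_{t+1}=\tilde\mu_tP+\int_{\theta^*}^{\theta_t}[Q(x,\cdot)-\delta_0]\,\tilde\mu_t(dx)+\int_{\bar\theta}^{\theta_t}[Q(x,\cdot)-\delta_0]\,\bar\pi(dx).$$
On $(0,1)$ we have $\tilde\mu_t=(\mu_{t-1}1_{[0,\theta_{t-1})}-\bar\pi1_{[0,\bar\theta)})Q$. Near $\theta^*$ its density is bounded by $C\mathcal E_{t-1}$, so the first integral is $o(1)X_t$.

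Similarly, $\bar\pi=(\bar\pi1_{[0,\bar\theta)})Q$ on $(0,1)$. Within $\varepsilon$ of $\theta^*$ its density is $\bar d+o(1)$, where $\bar d$ is the value at $\bar\theta$. The number $\bar d$ is bounded above, and it is bounded away from $0$ because $\bar d\ge\bar\pi(\{0\})f(\bar\theta)$. Hence
$$\tilde\mu_{t+1}=\tilde\mu_tP+\bar d\,\tilde\theta_t\,[Q(\theta^*,\cdot)-\delta_0]+o(1)X_t.\tag{B.3}$$

**Solving the system.** Equations (B.1)–(B.3) hold trivially outside $[t_1-2,t_2+2]$. At the remaining dates, which lie within distance $2$ of $t_1$ or $t_2$, they hold with bounded errors. So they hold on all of $\mathbb Z$, with error sequences of weighted norm at most
$$\mathcal R=o(1)(\|\tilde p\|+\|\mathcal E\|)+C\beta.$$
The errors in (B.3) are measures of total mass zero.

Since $P\varphi=\varphi(0)+1_{[0,\theta^*)}\Lambda\varphi$, we have $\mathcal L\Lambda=\Lambda P$. Therefore $\mathcal L^{k+1}\psi=\Lambda P^k(\psi1_{[0,\theta^*)})$, and $\mathcal L^k$ decays geometrically in operator norm. So does $P^k$ on measures of mass zero. Choose $\kappa_0$ below the exponential rate of this decay.

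Solve (B.1) backward, substitute in (B.2), and solve (B.3) forward. Up to errors of weighted norm $C\mathcal R$, we obtain
$$\tilde\Delta_t=\sum_{j\ge0}\rho^{j+1}\tilde p_{t+1+j}\,\Lambda P^jR_1,\qquad\tilde\theta_t=-\frac{\tilde\Delta_t(\theta^*)}{\rho\bar p\,r'(\theta^*)},$$
$$\tilde\mu_t=\bar d\sum_{k\ge0}\tilde\theta_{t-1-k}\,[Q(\theta^*,\cdot)-\delta_0]P^k.$$
It follows that
$$\|\mathcal E\|\le C(\|\tilde p\|+\mathcal R),\qquad\|\tilde z+cH_\rho\tilde p\|\le C\mathcal R,\qquad c=\frac{\bar d}{\bar p\,r'(\theta^*)}.$$
The sequence $\mathcal E_t$ is bounded, so $\|\mathcal E\|<\infty$. For small $\varepsilon$ the term $o(1)\|\mathcal E\|$ can be absorbed in the first inequality. Both estimates of the lemma follow. $\square$
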